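# Breakdown and Replicability of Distribution-Function-Based Quantiles

Claude

*Autonomous unpublished manuscript*

We study how robust the quantiles of Chen and Welsh can be made by letting the data choose their axes. These quantiles divide $R^p$ into $p+1$ cones with prescribed probabilities $\alpha_i$. We consider translation equivariant estimators at absolutely continuous distributions, and count degeneration of the axes as breakdown. If the estimated axes concentrate near some nonrandom position with asymptotic probability at least $\rho$, uniformly over distributions, then the breakdown point is at most $\lfloor 1/\rho\rfloor\min_i\alpha_i$. For the median, the optimum is exactly $\min\{1/2,\lfloor 1/\rho\rfloor2^{-p}\}$. With no concentration requirement, the optimum is $\min\{1/2,4\alpha_1,4\alpha_2,2\alpha_3\}$ for orthogonal axes in the plane, and $\min\{1/2,2\alpha_{p+1},2(1-\alpha_{p+1})\}$ for oblique axes in any dimension.

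*AMS subject classifications:* 62G35; 62H05.

*Key words and phrases:* bivariate median; bivariate quantile; breakdown point; fixed point theorem; replicability.

## 1. INTRODUCTION

A univariate quantile divides a population in stated proportions, and its sample version withstands a substantial fraction of outliers. Chen and Welsh (2002) carried the first property over to the plane by cutting with a line and then with a ray, so as to obtain three sets of prescribed probability. They called this the probability cumulation condition. Their north–south (NS) quantile points use the coordinate axes, their bivariate quantile points use the axes of a spread matrix, and their quantile curves run through the rotations of the axes. We ask how much resistance to outliers can be gained from the freedom to choose the axes.

Most work on the breakdown of multivariate quantiles has treated one definition at a time. Donoho and Gasko (1992) studied the halfspace median, Konen and Paindaveine (2025) studied spatial quantiles, and Avella-Medina and González-Sanz (2024) and Paindaveine and Passeggeri (2024) studied quantiles defined by optimal transport. Translation equivariance gives the general upper bound $1/2$ (Lopuhaä and Rousseeuw, 1991). Chen and Welsh (2002, Section 3.1) state that the NS median attains this bound, but this is true only of its second component; the point itself has breakdown point $1/4$. The value $1/2$ is attained in the plane by the intersection of two perpendicular lines which quarter the distribution (Courant and Robbins, 1941). This is the quarter median of Baringhaus and Grübel (2022), and it satisfies the cumulation condition in axes chosen by the data.

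We show that every such improvement has a statistical price. With fixed axes, the breakdown point is the smallest of the prescribed probabilities. Any estimator which exceeds $k$ times this value has, for every large sample size, a contaminated distribution at which no position of its axes is approximately reproduced with probability greater than $1/(k+1)$. No continuity is assumed, and the estimator may be randomized. For the median the bound is sharp in every dimension. In particular, breakdown point $1/2$ forces the probability of reproducing the axes down to $2^{1-p}$.

Topological causes of statistical instability were studied by Ellis (1991) for plane fitting. Our measure of replicability is a metric version of the global stability of Bun *et al.* (2020). The closest methodological precedents are Chase *et al.* (2023), who locate unfavourable distributions for learning algorithms by a fixed point theorem and show that the optimal stability is zero or the reciprocal of an integer, and Dixon *et al.* (2023), who use Sperner's lemma; see also Blondal *et al.* (2026). In those papers, instability is forced by an accuracy requirement. Here the cumulation condition can be met with perfectly stable axes, and it is robustness which forces instability. We obtain the bound by placing the outliers according to the sampling distribution that these same outliers induce on the axes.

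Section 2 contains the definitions and Section 3 the lower bound. We construct optimal estimators in Section 4, give examples in Section 5, and present two further results for orthogonal axes in higher dimensions in Section 6. The longer proofs are in the Appendix.

## 2. QUANTILE PARTITIONS

We work in dimension $p\geqslant2$, and all distributions are absolutely continuous. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\sigma$ for the uniform distribution on the unit sphere.

### 2.1. *Population and Sample Partitions*

Fix positive numbers $\alpha_1,\dots,\alpha_{p+1}$ with sum one, and put

$$\beta_j=\alpha_1+\cdots+\alpha_j,\qquad a=\min_i\alpha_i .$$

The cones

$$C_1=\{y:y_1\leqslant0,\dots,y_p\leqslant0\},\qquad C_{j+1}=\{y:y_j>0,\ y_l\leqslant0\text{ for }l>j\},\quad 1\leqslant j\leqslant p,$$

partition $R^p$. Their solid angles $\omega_i=\sigma(C_i)$ are $\omega_1=2^{-p}$ and $\omega_{j+1}=2^{j-1-p}$. In the plane, they are the two lower quadrants and the upper half-plane.

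DEFINITION 2.1. A *frame* is a nonsingular $p\times p$ matrix with columns of unit length. A point $t$ and a frame $A$ form a *quantile partition* of $P$ if $P(t+AC_i)=\alpha_i$ for all $i$.

The labelled cells $t+AC_i$ determine both $t$ and $A$. When $A=I$, the point $t$ is the NS quantile point of Chen and Welsh (2002, Sections 2.1 and 6). Their second definition takes the columns of $A$ to be eigenvectors of a spread matrix. Orthogonal frames may have either determinant. The *$\tau$th quantile* corresponds to $\alpha_i=2\tau\omega_i$ for $i\leqslant p$ and $\alpha_{p+1}=1-\tau$, and the *median* to $\tau=1/2$.

Given observations $X_1,\dots,X_n$, the *sample quantile in the frame $A$* is computed from the vectors $A^{-1}X_m$. Keep the $\lceil n\beta_p\rceil$ vectors with the smallest $p$th coordinates, then the $\lceil n\beta_{p-1}\rceil$ of these with the smallest $(p-1)$th coordinates, and so on, breaking ties by index. If $\xi_j$ is the largest $j$th coordinate kept at the step which uses that coordinate, the sample quantile is $A\xi$.

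DEFINITION 2.2. A *partition estimator* is a sequence $(T_n,A_n)$ of measurable, possibly randomized, functions of a random sample, where $T_n$ is translation equivariant, $A_n$ is a frame, and, for every $\gamma>0$,

$$\sup_P\Pr\nolimits_P\Big\{\max_i|P(T_n+A_nC_i)-\alpha_i|>\gamma\Big\}\to0. \tag{2.1}$$

It is *orthogonal* if $A_n$ is always orthogonal.

The cells form a Vapnik–Chervonenkis class, so their empirical and true probabilities differ by $O_p(n^{-1/2})$, uniformly over cells and distributions. Almost surely, no hyperplane contains more than $p$ observations. It follows that the sample quantile in any measurably chosen, translation invariant frame is a partition estimator.

### 2.2. *Breakdown and Replicability*

Let $N_\varepsilon(F)$ be the set of distributions of the form $(1-\varepsilon)F+\varepsilon H$. These sets increase with $\varepsilon$.

DEFINITION 2.3. The *breakdown point* $\varepsilon^*(F)$ of a partition estimator is the supremum of the $\varepsilon$ for which

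$$\lim_{M\to\infty}\limsup_{n\to\infty}\sup_{P\in N_\varepsilon(F)}\Pr\nolimits_P\{|T_n|>M\text{ or }\|A_n^{-1}\|>M\}=0,$$

and is zero if there is no such $\varepsilon$. The *replicability* of the estimator is

$$\rho=\lim_{\delta\downarrow0}\limsup_{n\to\infty}\inf_P\sup_A\Pr\nolimits_P\{\|A_n-A\|\leqslant\delta\}.$$

The condition on $A_n^{-1}$ is the counterpart of the usual requirement that a spread matrix should not become singular. It is vacuous for orthogonal estimators. Uniformly consistent axes have $\rho=1$, and axes chosen from a fixed list of $k$ frames have $\rho\geqslant1/k$.

If $\varepsilon<\varepsilon^*(F)$ and $\gamma>0$, there is an $M\geqslant1$ such that, for all large $n$ and all $P\in N_\varepsilon(F)$, the event

$$|T_n|\leqslant M,\qquad\|A_n^{-1}\|\leqslant M,\qquad\max_i|P(T_n+A_nC_i)-\alpha_i|\leqslant\gamma \tag{2.2}$$

has probability greater than $1-\gamma$.

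The standard translation argument gives

$$\varepsilon^*(F)\leqslant1/2. \tag{2.3}$$

Indeed, $P=\frac12F+\frac12F(\cdot-z)$ and its translate by $-z$ both belong to $N_{1/2}(F)$. If (2.3) failed, each of the events $|T_n|\leqslant M$ and $|T_n-z|\leqslant M$ would have probability greater than $2/3$ under $P$, with $M$ independent of $z$. This is impossible when $|z|>2M$.

### 2.3. *North–South Quantile Points*

LEMMA 2.4. *If every cell $t+C_i$ meets the ball $\{|x|\leqslant r\}$, then $|t_j|\leqslant r$ for every $j$. Consequently, the sample NS quantile has $\varepsilon^*(F)\geqslant a$.*

*Proof.* A point of the ball in $t+C_1$ shows that $t_j\geqslant-r$, and one in $t+C_{j+1}$ shows that $t_j\leqslant r$. For $\varepsilon<a$, choose $r$ with $\varepsilon+F(|x|>r)<a$. By (2.1), all the estimated cells meet the ball with probability tending to one, uniformly over $N_\varepsilon(F)$. ∎

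## 3. THE VARIABILITY OF ROBUST AXES

Our main result shows what must happen when the value in Lemma 2.4 is exceeded. The unfavourable distributions lie in a single finite mixture model, which is a normal mixture model when $F$ is normal.

THEOREM 3.1. *Let $k$ be a positive integer, and suppose that a partition estimator satisfies $ka<\varepsilon<\varepsilon^*(F)$. Then there are $\delta>0$ and points $z_1,\dots,z_N$ with the following property. For every sufficiently large $n$, there is a probability vector $w$ such that, under*

$$P_w=(1-\varepsilon)F+\varepsilon\sum_{j=1}^Nw_jF(\cdot-z_j),$$

*we have*

$$\sup_A\Pr\nolimits_{P_w}\{\|A_n-A\|\leqslant\delta\}\leqslant\frac1{k+1}. \tag{3.1}$$

*Proof.* Put $q=1/(k+1)$. Choose $r$ and $\gamma\in(0,q)$ so that

$$(\varepsilon/k)F(|x|\leqslant r)>a+\gamma, \tag{3.2}$$

and take $M$ and $n$ as in (2.2). Choose $i$ with $\alpha_i=a$ and a vector $c\in\{-1,1\}^p\cap C_i$. The open unit ball about $c$ is contained in $C_i$. Set

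$$\delta=\frac1{12M\sqrt p},\qquad R=4M(r+M).$$

Let $B_1,\dots,B_N$ be a $\delta$-net for the bounded set of all frames, and put $z_j=RB_jc$.

Suppose that (3.1) fails for every $w$. The functions

$$\pi_j(w)=\Pr\nolimits_{P_w}\{\|A_n-B_j\|\leqslant2\delta\}$$

are polynomials in $w$, and $\max_j\pi_j(w)>q$ for every $w$. Hence

$$\Psi_j(w)=\frac{(\pi_j(w)-q)_+}{\sum_l(\pi_l(w)-q)_+}$$

defines a continuous map of the probability simplex into itself. By Brouwer's theorem it has a fixed point $w$. At this point, $\pi_j(w)>q$ for every $j$ in $J=\{j:w_j>0\}$.

Choose a maximal subset $J_0$ of $J$ whose frames are more than $4\delta$ apart. The events defining $\pi_j(w)$, $j\in J_0$, are disjoint, so $J_0$ has at most $k$ elements. By maximality, there is a $j_0\in J_0$ for which

$$J_1=\{j\in J:\|B_j-B_{j_0}\|\leqslant4\delta\}$$

has total weight $\sum_{j\in J_1}w_j\geqslant1/k$.

Since $\pi_{j_0}(w)>q>\gamma$, there is an outcome for which both (2.2) and $\|A_n-B_{j_0}\|\leqslant2\delta$ hold. For this outcome, $j\in J_1$, and $|x|\leqslant r$,

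$$|A_n^{-1}(z_j+x-T_n)-Rc|\leqslant RM\|B_j-A_n\|\sqrt p+M(r+M)\leqslant\frac R2+\frac R4 .$$

Thus $z_j+x\in T_n+A_nC_i$. It follows that $P_w(T_n+A_nC_i)\geqslant(\varepsilon/k)F(|x|\leqslant r)$, which contradicts (2.2) and (3.2). ∎

COROLLARY 3.2. *A partition estimator with replicability $\rho>0$ satisfies*

$$\varepsilon^*(F)\leqslant\lfloor1/\rho\rfloor\,a$$

*for every $F$. The sample NS quantile has breakdown point exactly $a$, and no partition estimator with $\rho>1/2$ has a larger one.*

*Proof.* If $k=\lfloor1/\rho\rfloor$, then $\rho>1/(k+1)$, so Theorem 3.1 excludes $\varepsilon^*(F)>ka$. The NS quantile has $\rho=1$, and Lemma 2.4 applies. ∎

The weights in Theorem 3.1 may depend on $n$, as is usual in minimax bounds. The theorem therefore excludes uniform consistency of the axes within the mixture model, but makes no assertion about consistency at each fixed distribution.

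## 4. OPTIMAL ESTIMATORS

### 4.1. *Choosing the Signs of the Axes*

Chen and Welsh (2002, Section 3.3) average the north–south and south–north medians. We instead select among such reflected versions.

THEOREM 4.1. *Consider the $\tau$th quantile with $\tau\leqslant1/2$, so that $a=2^{1-p}\tau$. Fix $k\leqslant2^{p-1}$ distinct matrices $D=\operatorname{diag}(1,s_2,\dots,s_p)$ with $s_j=\pm1$. Let $Q$ be an orthogonal matrix, which may depend on the data. Among the sample quantiles in the $k$ frames $QD$, let $T_n$ be the first which is nearest to the coordinatewise median in the axes $Q$.*

*If no hyperplane contains more than $p$ observations, and fewer than $nka-p4^p$ observations lie outside $\{|x|\leqslant r\}$, then $|T_n|\leqslant3r\sqrt p$.*

The proof is in the Appendix. Combined with Corollary 3.2, this result determines the whole trade-off for the median.

COROLLARY 4.2. *For every $F$ and $\rho_0\in(0,1]$, the largest breakdown point of a partition estimator of the median with replicability at least $\rho_0$ is*

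$$\min\{1/2,\ \lfloor1/\rho_0\rfloor\,2^{-p}\}.$$

*For the $\tau$th quantile with $\tau<1/2$, it is $\lfloor1/\rho_0\rfloor2^{1-p}\tau$, provided that $\lfloor1/\rho_0\rfloor\leqslant2^{p-1}$. Both values are attained by orthogonal estimators.*

*Proof.* The upper bounds are Corollary 3.2 and (2.3). Apply Theorem 4.1 with $Q=I$ and $k=\min\{\lfloor1/\rho_0\rfloor,2^{p-1}\}$. The frame takes at most $k$ values, so $\rho\geqslant1/k\geqslant\rho_0$. For $\varepsilon<ka$, choose $r$ with $\varepsilon+F(|x|>r)<ka$. By Chebyshev's inequality, the hypotheses of Theorem 4.1 then hold with probability tending to one, uniformly over $N_\varepsilon(F)$. ∎

We may also take the columns of $Q$ to be eigenvectors of any translation invariant spread estimate. The signs of the eigenvectors are left open by the definition of Chen and Welsh. Choosing them as in Theorem 4.1, with $k=2^{p-1}$, gives their median breakdown point $1/2$, even if the spread estimate is the sample covariance matrix.

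### 4.2. *Arbitrary Orthogonal and Oblique Axes*

We now drop the requirement of replicability. In the plane, orthogonal axes allow us to select any point of an NS quantile curve of Chen and Welsh (2002, Section 4), or of the curve obtained by reversing the first axis.

THEOREM 4.3. *For $p=2$, all positive $\alpha_1,\alpha_2,\alpha_3$ with sum one, and every $F$, the largest breakdown point of an orthogonal partition estimator is*

$$\min\{1/2,\ 4\alpha_1,\ 4\alpha_2,\ 2\alpha_3\}.$$

With oblique axes, only the first cut imposes a restriction beyond (2.3).

THEOREM 4.4. *For every $p\geqslant2$, all positive $\alpha_1,\dots,\alpha_{p+1}$ with sum one, and every $F$, the largest breakdown point of a partition estimator is*

$$\min\{1/2,\ 2\alpha_{p+1},\ 2(1-\alpha_{p+1})\}.$$

Both theorems are proved in the Appendix. In each case, one estimator attains the bound at every $F$.

## 5. EXAMPLES

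EXAMPLE 1. Take a bivariate sample of size $4m$ without tied coordinates. Replace $m$ observations by points whose coordinates are all below $-L$, again without ties. For large $L$, these are the $m$ leftmost points in the lower half of the sample, so the first component of the NS median is below $-L$. The upper half contains no outliers, so the south–north median stays bounded. Their average therefore also breaks down under $25\%$ contamination.

Selecting whichever of the two is nearer to the coordinatewise median, in the manner of Theorem 4.1, gives breakdown point $1/2$. By Corollary 3.2, the replicability of this rule is exactly $1/2$, and no partition estimator with breakdown point above $1/4$ does better. In dimension ten, the NS median has breakdown point $1/1024$, and the best replicability compatible with breakdown point $1/2$ is $1/512$.

EXAMPLE 2. Table I gives the optimal values for the $\tau$th bivariate quantile, whose cell probabilities are $(\tau/2,\tau/2,1-\tau)$.

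TABLE I

Largest Breakdown Points for the $\tau$th Bivariate Quantile

| $\tau$ | $\rho>1/2$ | $\rho\geqslant1/2$ | No restriction on $\rho$ |
|---|---|---|---|
| 0.10 | 0.050 | 0.10 | 0.20 |
| 0.25 | 0.125 | 0.25 | 0.50 |
| 0.40 | 0.200 | 0.40 | 0.50 |
| 0.50 | 0.250 | 0.50 | 0.50 |

For these quantiles, oblique axes bring no gain. For the probabilities $(0.05,0.45,0.5)$, however, the optimal values with fixed, orthogonal, and oblique axes are $0.05$, $0.2$, and $0.5$, respectively.

## 6. HIGHER DIMENSIONS

When $p$ is large, closeness of two frames is a demanding form of agreement. For orthogonal estimators we can also bound a weaker form. Let $A_n$ and $\tilde A_n$ be obtained from independent runs of the estimator on independent samples from $P$. The expected relative overlap of their $i$th cones is

$$O_{n,i}(P)=E\,\sigma(A_nC_i\cap\tilde A_nC_i)/\omega_i .$$

THEOREM 6.1. *For an orthogonal partition estimator, $0<\varepsilon<\varepsilon^*(F)$, and each $i$,*

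$$\limsup_{n\to\infty}\inf_{P\in N_\varepsilon(F)}O_{n,i}(P)\leqslant\alpha_i/\varepsilon .$$

For a median with breakdown point $1/2$, the worst-case overlap of the first cone is thus asymptotically at most $2^{1-p}$. This is only twice the overlap obtained by drawing the axes uniformly at random. The constant cannot be improved, because the estimator of Theorem 4.1 with $Q=I$ has $O_{n,1}(P)\geqslant1/k$ for all $P$ and breakdown point $k\alpha_1$.

Theorem 4.3 extends as follows.

THEOREM 6.2. *Let $e=\min\{1/2,\min_i\alpha_i/\omega_i\}$. For every $F$, the supremum of $\varepsilon^*(F)$ over orthogonal partition estimators lies between $\min\{e,2^{p-3}\beta_3\}$ and $e$. In particular, it equals $e$ when $\beta_3\geqslant2^{3-p}e$, and it is always at least $e/2$.*

We have not determined whether $e$ is always attained when $p\geqslant3$, nor the exact trade-off with replicability for arbitrary $\alpha_i$ when $\rho\leqslant1/2$. Our instability bounds concern the axes, and hence the estimated cells. We make no corresponding claim about the point $T_n$ alone.

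## APPENDIX

*Proof of Theorem 4.1.* The assertion is deterministic, so we may take $Q=I$. Call an observation an outlier if its norm exceeds $r$.

For $2\leqslant l\leqslant p$, let $S(s_l,\dots,s_p)$ be the set of observations kept after coordinate $l$ has been used. Since $\beta_l=2^{l-1}a$, it has $\lceil2x_l\rceil$ elements, where $x_l=2^{l-2}na$. These sets are the nodes of a binary tree whose root is the whole sample. Two siblings consist of the lowest and the highest observations of their parent in one coordinate, and their sizes add up to at most one more than the size of the parent. Their common observations therefore lie on a hyperplane. Hence two nodes, neither of which descends from the other, share at most $p$ observations.

Call a node at level $l$ spoiled if it contains at least $x_l$ outliers. The threshold $\xi_{l-1}$ computed from a node has at least $x_l$ of its members on each closed side. Thus $|\xi_{l-1}|\leqslant r$ if the node is not spoiled. Also $|\xi_p|\leqslant r$, because there are fewer than $nka\leqslant n\tau\leqslant n/2$ outliers.

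Suppose that each of the $k$ sign vectors has a spoiled node on its path, and consider the spoiled nodes with no spoiled ancestor. Such a node at level $l$ lies on at most $2^{l-2}$ of the paths and contains at least $2^{l-2}na$ outliers. The outlier counts of these nodes therefore add up to at least $nka$. There are fewer than $2^p$ of these nodes, so their union contains at least $nka-p4^p$ outliers, a contradiction.

Some candidate consequently has norm at most $r\sqrt p$. So does the coordinatewise median, and the triangle inequality completes the proof. ∎

*Proof of the upper bounds in Theorems 4.3, 4.4, and 6.2.* Let $\varepsilon<\varepsilon^*(F)$, and take $\gamma$ and $M$ as in (2.2). Let $H$ be uniform on a ball about the origin, so large that translations of length at most $M$ change $H$ by at most $\gamma$ in total variation. Then $H(t+K)\geqslant\sigma(K)-\gamma$ for every cone $K$ and $|t|\leqslant M$.

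For an orthogonal estimator, (2.2) with $P=(1-\varepsilon)F+\varepsilon H$ gives $\varepsilon(\omega_i-\gamma)\leqslant\alpha_i+\gamma$. For any frame, both $AC_{p+1}$ and its complement are halfspaces, so $\varepsilon(\frac12-\gamma)\leqslant\min\{\alpha_{p+1},\beta_p\}+\gamma$. Let $\gamma\downarrow0$ and use (2.3). ∎

The next lemma reduces attainment to a statement about populations.

LEMMA A.1. *Let $\mathcal A$ be the set of all frames or of all orthogonal frames, and let $e_0\leqslant1/2$. Suppose that for each $r>0$ and $m<e_0$ there is an $M$ such that every $P$ with a positive density and $P(|x|>r)\leqslant m$ has a quantile partition with $A\in\mathcal A$ and $|t|+\|A^{-1}\|\leqslant M$. Then some partition estimator with frames in $\mathcal A$ has $\varepsilon^*(F)\geqslant e_0$ for all $F$.*

*Proof.* The map $(t,A)\mapsto P(t+AC_i)$ is continuous. By adding a vanishing normal component, slightly increasing $m$, and passing to a convergent subsequence of partitions, we can remove the assumption that the density is positive.

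Fix a dense sequence $(v_l,B_l)$ in $R^p\times\mathcal A$, and let $\hat\mu$ be the coordinatewise median. Call $l$ acceptable if the empirical probability of $\hat\mu+v_l+B_lC_i$ is within $n^{-1/4}$ of $\alpha_i$ for every $i$. Choose the first acceptable $l$ whose cost $|v_l|+\|B_l^{-1}\|$ is within one of the infimum of the acceptable costs, and return $(\hat\mu+v_l,B_l)$. If none is acceptable, return the sample NS quantile. This rule is measurable and translation equivariant, and it satisfies (2.1).

Given $\varepsilon<e_0$, choose $r$ with $m=\varepsilon+F(|x|>r)<e_0$. With probability tending to one uniformly over $N_\varepsilon(F)$, we have $|\hat\mu|\leqslant r\sqrt p$, and all empirical cell probabilities are within $n^{-1/4}/2$ of the true ones. If $(t,A)$ is the partition supplied by the hypothesis, every $(v_l,B_l)$ sufficiently near $(t-\hat\mu,A)$ is then acceptable. The selected cost is therefore at most $M+r\sqrt p+1$. ∎

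Attainment in Theorem 4.3 follows from Lemma A.1 and the following result.

LEMMA A.2. *Let $P$ have a positive density on $R^2$, and suppose that*

$$m=P(|x|>r)<\min\{1/2,4\alpha_1,4\alpha_2,2\alpha_3\}.$$

*Then $P$ has an orthogonal quantile partition with $|t|\leqslant r\sqrt2$.*

*Proof.* Let $(y_1,y_2)$ be the coordinates after rotating the axes through $\theta$. The $\beta_2$th quantile $b(\theta)$ of $y_2$ is continuous in $\theta$. Put

$$\lambda_-(\theta)=P(y_1<-r,\ y_2\leqslant b(\theta)),\qquad\lambda_+(\theta)=P(y_1>r,\ y_2\leqslant b(\theta)).$$

It suffices to find $\theta$ such that

$$|b|\leqslant r,\qquad\min(\lambda_-,\lambda_+)\leqslant\min(\alpha_1,\alpha_2),\qquad\max(\lambda_-,\lambda_+)\leqslant\max(\alpha_1,\alpha_2). \tag{A.1}$$

Indeed, after reversing the first axis if necessary, we have $\lambda_-\leqslant\alpha_1$ and $\lambda_+\leqslant\alpha_2$, so the dividing ray has abscissa in $[-r,r]$.

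*Case 1: $\beta_2\leqslant1/2$.* We adapt the quarter-turn argument of Courant and Robbins (1941). The medians of $y_1$ and $y_2$ under $P$ lie in $[-r,r]$, and the two median lines define four quadrants. Let $q_0,\dots,q_3$, in cyclic order, be the probabilities of the parts of these quadrants outside the disc $\{|x|\leqslant r\}$. The continuous function $q_0+q_2-q_1-q_3$ changes sign under a quarter turn, so at some angle $q_0+q_2=q_1+q_3=m/2$.

Choose from each opposite pair a quadrant with $q_j\leqslant m/4$. The two chosen quadrants are adjacent, and after a further rotation through a multiple of $\pi/2$ they are the lower quadrants. Since $b$ does not exceed the median of $y_2$, we have $b\leqslant r$ and $\lambda_\pm\leqslant m/4$. Moreover, $P(y_2<-r)\leqslant m/2<\beta_2$, so $b\geqslant-r$. This proves (A.1).

*Case 2: $\beta_2>1/2$.* Now $b>-r$ at every angle, and $\max(\alpha_1,\alpha_2)>1/4>m/2$. It is therefore enough to find an angle with $b\leqslant r$ and $\lambda_-+\lambda_+\leqslant m/2$.

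For at least one of any two opposite directions, $P(y_2>r)\leqslant m/2<\alpha_3$, and there $b<r$. If $b=r$ at some angle, then at that angle $\lambda_-+\lambda_+\leqslant m-\alpha_3<m/2$, as required.

Otherwise, continuity gives $b<r$ at every angle. Fix a point at distance $d>r$ from the origin, write its rotated coordinates as $d(\cos\phi,\sin\phi)$, and put $\psi=\arcsin(r/d)$. The conditions $y_1>r$ and $y_2\leqslant r$ imply $\phi\in(\psi-\pi/2,\psi]$, an arc of length $\pi/2$. By Fubini's theorem, the average of $\lambda_+$ over $\theta$ is at most $m/4$. The same holds for $\lambda_-$, so some angle has $\lambda_-+\lambda_+\leqslant m/2$. ∎

*Proof of attainment in Theorem 4.4.* We verify the hypothesis of Lemma A.1. Let $P$ have a positive density, with $P(|x|>r)\leqslant m<\min\{1/2,2\beta_p,2\alpha_{p+1}\}$. For a unit vector $u$, let $b(u)$ be the $\beta_p$th quantile of $u'x$.

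The smaller of $P(u'x<-r)$ and $P(u'x>r)$ is less than $\min(\beta_p,\alpha_{p+1})$, and the larger is less than $1/2\leqslant\max(\beta_p,\alpha_{p+1})$. Thus $|b|\leqslant r$ for at least one of $\pm u$, and hence on a set of $\sigma$-measure at least $1/2$.

Choose $\kappa>0$ with $\sigma\{|u_1|\leqslant\kappa\}<a/2$. By Fubini's theorem and Markov's inequality, the set of $u$ with $P(|u'x|\leqslant\kappa|x|)\geqslant a$ has measure less than $1/2$. After a rotation, we may therefore assume that the last coordinate direction satisfies both $|b|\leqslant r$ and $P(|x_p|\leqslant\kappa|x|)<a$.

On $\{x_p\leqslant b\}$, define

$$z=\frac{(x_1,\dots,x_{p-1})'}{1+b-x_p}.$$

The image of $P$ restricted to this halfspace is an absolutely continuous measure of mass $\beta_p$ on $R^{p-1}$. Let $c$ be an NS point dividing it into cells of masses $\alpha_1,\dots,\alpha_p$. Since $|x_p|\leqslant(1+r)(1+b-x_p)$, we have $|z|\leqslant(1+r)/\kappa$ except on a set of mass less than $a$. The argument of Lemma 2.4 gives $|c_j|\leqslant(1+r)/\kappa$.

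The inequality $z_j\leqslant c_j$ is equivalent to $(x_j-c_j)+c_j(x_p-b)\leqslant0$. We thus obtain a quantile partition with $t=(c',b)'$. The first $p-1$ columns of its frame are the coordinate vectors, and the last is $(-c',1)'$ normalized to unit length. Both $|t|$ and $\|A^{-1}\|$ are bounded in terms of $r$, $a$, and $p$. ∎

*Proof of Theorem 6.1.* Take $\gamma$, $M$, and $n$ as in (2.2). Partition the sphere into Borel sets $S_1,\dots,S_N$ of positive measure. Choose their diameters so small that, for every orthogonal $A$, the sets meeting both $AC_i$ and its complement have total measure at most $\gamma\omega_i$. This is possible because such sets lie in narrow bands about $p$ hyperplanes.

Let $H_j$ be uniform on $\{x:0<|x|\leqslant R,\ x/|x|\in S_j\}$. Take $R$ so large that translations of length at most $M$ change each $H_j$ by at most $\gamma$ in total variation. Put $H_w=\sum_jw_jH_j$ and $P_w=(1-\varepsilon)F+\varepsilon H_w$. By Brouwer's theorem, there is a probability vector $w$ with

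$$w_j=E_{P_w}\,\sigma(S_j\cap\tilde A_nC_i)/\omega_i,\qquad1\leqslant j\leqslant N.$$

For every orthogonal $A$,

$$H_w(AC_i)\geqslant\sum_{j:\,S_j\subset AC_i}w_j\geqslant h(A)-\gamma,\qquad\text{where }h(A)=E_{P_w}\,\sigma(AC_i\cap\tilde A_nC_i)/\omega_i .$$

On the event (2.2), it follows that

$$\alpha_i+\gamma\geqslant\varepsilon H_w(T_n+A_nC_i)\geqslant\varepsilon\{h(A_n)-2\gamma\}.$$

Since $h\leqslant1$, we obtain $O_{n,i}(P_w)=Eh(A_n)\leqslant(\alpha_i+\gamma)/\varepsilon+3\gamma$. As $\gamma$ is arbitrary, the result follows. ∎

*Proof of the lower bound in Theorem 6.2.* We first show how to remove one dimension. Let $\nu$ be a measure on $R^q$, $q\geqslant3$, with a positive density and total mass $b+c\leqslant1$. Suppose that $\nu(|x|>r)\leqslant m$ and $m/2+2\eta<\min(b,c)$, where $\eta>0$. We claim that there are an $s$, bounded in terms of $r$, $\eta$, and $q$, and a halfspace $L=\{u'x\leqslant t\}$ with $|u|=1$, such that

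$$\nu(L)=b,\qquad|t|\leqslant s,\qquad\nu(L\cap\{|x|>s\})\leqslant m/2+2\eta. \tag{A.2}$$

Choose $K>1$ with $\sigma\{u_1\leqslant1/K\}\leqslant1/2+\eta$. Among $r,Kr,\dots,K^{\lceil1/\eta\rceil}r$ there is an $s$ with $\nu(s<|x|\leqslant Ks)\leqslant\eta$. Define the continuous function $t(u)$ by $\nu(u'x\leqslant t(u))=b$. For at least one of $\pm u$ we have $\nu(u'x>s)\leqslant m/2<c$, and so $t<s$.

If $t(u)=s$ for some $u$, the last mass in (A.2) is at most $m-c<m/2$, and the claim holds. Otherwise $t(u)<s$ for all $u$, and the average of that mass over $u$ is at most $\eta+m(1/2+\eta)\leqslant m/2+2\eta$. Choose $u$ for which it does not exceed this bound. As the bound is less than $b$, the halfspace meets $\{|x|\leqslant s\}$, so $t(u)\geqslant-s$. This proves (A.2).

Now let $P$ have a positive density, with $P(|x|>r)\leqslant m<\min\{e,2^{p-3}\beta_3\}$. Apply (A.2) for $q=p,\dots,3$ with $b=\beta_q$ and $c=\alpha_{q+1}$, each time restricting the measure to $L$ and projecting it onto $u^\perp$. In dimension $q$, the mass outside a ball of controlled radius is at most $m_q=2^{q-p}m+4\eta$, since $m_q/2+2\eta=m_{q-1}$. Each application is valid for sufficiently small $\eta$, because $m<e$ and

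$$\omega_{q+1}=\omega_1+\cdots+\omega_q=2^{q-1-p}.$$

We end with a planar measure of mass $\beta_3$. For small $\eta$ it satisfies $m_2<\min\{\beta_3/2,4\alpha_1,4\alpha_2,2\alpha_3\}$, so Lemma A.2 applies after normalization. The successive cuts form an orthogonal quantile partition, with $|t|$ bounded in terms of $r$, $m$, $p$, and the $\alpha_i$. Lemma A.1 now gives the lower bound. Finally, $\beta_3\geqslant e(\omega_1+\omega_2+\omega_3)=2^{2-p}e$, so this bound is at least $e/2$. ∎

## REFERENCES

M. Avella-Medina and A. González-Sanz, On the breakdown point of transport-based quantiles, arXiv:2410.16554 (2024).

L. Baringhaus and R. Grübel, The quarter median, arXiv:2206.11763 (2022).

A. Blondal, H. Hatami, P. Hatami, C. Lalov, and S. Tretiak, Tight list replicability bounds via a novel sphere covering theorem, arXiv:2606.06148 (2026).

M. Bun, R. Livni, and S. Moran, An equivalence between private classification and online prediction, *in* "Proc. 61st IEEE Symposium on Foundations of Computer Science," 2020.

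Z. Chase, S. Moran, and A. Yehudayoff, Replicability and stability in learning, arXiv:2304.03757 (2023).

L.-A. Chen and A. H. Welsh, Distribution-function-based bivariate quantiles, *J. Multivariate Anal.* **83** (2002), 208–231.

R. Courant and H. Robbins, "What Is Mathematics?," Oxford Univ. Press, New York, 1941.

P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran, List and certificate complexities in replicable learning, arXiv:2304.02240 (2023).

D. L. Donoho and M. Gasko, Breakdown properties of location estimates based on halfspace depth and projected outlyingness, *Ann. Statist.* **20** (1992), 1803–1827.

S. P. Ellis, The singularities of fitting planes to data, *Ann. Statist.* **19** (1991), 1661–1666.

D. Konen and D. Paindaveine, On the robustness of spatial quantiles, *Ann. Inst. H. Poincaré Probab. Statist.* (2025).

H. P. Lopuhaä and P. J. Rousseeuw, Breakdown points of affine equivariant estimators of multivariate location and covariance matrices, *Ann. Statist.* **19** (1991), 229–248.

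D. Paindaveine and R. Passeggeri, On the robustness of semi-discrete optimal transport, arXiv:2410.19596 (2024).
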